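# Measuring dependence as equitably as possible

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of dependence is *equitable* with respect to $R^2$ if its value confines the $R^2$ of a noisy functional relationship to a short interval, whatever the function. The maximal information coefficient was designed for this purpose, and the evidence in its favor comes from simulations. Neither the best achievable equitability nor the equitability of the population coefficient $\mathrm{MIC}_*$ has been determined.

We find the best achievable equitability in the standard Gaussian noise models with uniform design. When the independent variable is noisy, a square-root law governs the problem: the hypotheses $R^2\le a$ and $R^2\ge b$ can be told apart if $b>\sqrt a$, and cannot if $b<\sqrt a$. The shortest possible worst-case interval therefore has length exactly $1/4$, and the correlation ratio attains it. The law holds for all statistics when the total variation of the functions is allowed to reach $n^\gamma$ with $1<\gamma<2$. For statistics that use only the order of the $x$-values, the barrier appears already at polylogarithmic variation. The same constant is optimal among uniformly continuous population measures.

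We then analyze $\mathrm{MIC}_*$. With Gaussian noise in the dependent variable, we find its largest possible value at every $R^2$, characterize the families on which it is non-trivially equitable, and compute its weak-signal limit. With noise in the independent variable, its worst-case equitability is trivial.

## 1 Introduction

An analyst who ranks thousands of variable pairs by a measure of dependence would like the ranking to reflect the strength of each relationship and not its shape. Reshef et al. [1] named this property equitability. In its main instantiation, strength is the $R^2$ of a noisy functional relationship: the squared correlation of the observed $y$ with $f$ evaluated at the observed $x$. A statistic is $1/d$-equitable if it can distinguish any two strengths that differ by more than $d$ [3, 4].

How small $d$ can be has been disputed. Kinney and Atwal [5] showed that no non-trivial measure achieves $d=0$ if the noise may depend arbitrarily on the signal. The replies [3, 6] raised two objections. That noise model is far larger than the additive ones actually used, and ruling out $d=0$ says nothing about small positive $d$.

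Meanwhile, Reshef, Reshef, Finucane, Sabeti and Mitzenmacher [2] introduced $\mathrm{MIC}_*$, proved it uniformly continuous, and showed by simulation that its estimator $\mathrm{MIC}_e$ is more equitable than its competitors under Gaussian noise in both variables. They left open the problem of describing the relationships on which $\mathrm{MIC}_*$ is equitable.

This paper addresses both questions. We first show that under additive Gaussian noise in $x$, or in both variables, the optimal $d$ is $1/4$. This holds in three senses.

1. **Among all statistics.** Suppose the functions have total variation at most $n^\gamma$, where $n$ is the sample size. The optimal $d$ tends to $0$ if $\gamma<1$, to $1/4$ if $1<\gamma<2$, and to $1$ if $\gamma>2$.
2. **Among statistics that use only the order of the $x$-values.** This class includes $\mathrm{MIC}_e$. Here $1/4$ cannot be beaten once the variation grows faster than $\log^4 n$. A lag-one autocorrelation attains it when the variation is $o(n)$ and the noise is small relative to the range of $x$.
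3. **Among uniformly continuous measures of dependence.** The smoothness that distinguishes $\mathrm{MIC}_*$ from mutual information forces $d\ge1/4$, and an explicit measure achieves equality.

These lower bounds concern approximate equitability under additive noise, so neither objection to [5] applies to them.

We then turn to $\mathrm{MIC}_*$. When only $y$ is noisy, we prove that it never exceeds the capacity of the binary-input Gaussian channel at the same signal-to-noise ratio. This bound is sharp, and it turns any value of $\mathrm{MIC}_*$ into a lower bound on $R^2$ that is valid for every function and design. We also say exactly when $\mathrm{MIC}_*$ is non-trivially equitable, and which shapes it favors when the signal is weak.

Several of our tools are classical. Estimation of the correlation ratio is studied in [8], and the related statistic $G^2$ was found empirically to be highly equitable in [7]. Our estimators follow the standard treatment of quadratic functionals [9] and the use of neighboring observations in [10, 11]. For a fixed smooth function, errors-in-variables regression is generally identifiable [12], although estimation is slow even when the Gaussian noise level is known [13]. The obstruction found here is a failure of uniformity over functions, and we determine its size exactly. Its proof uses a bang-bang argument from the theory of moments [14], together with a discrete approximation of the Gaussian in the spirit of [15].

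## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $\Delta$ for statistical distance, $H_b$ for binary entropy, $\phi_t$ for the $\mathcal N(0,t^2)$ density, and $\Phi$ for the standard normal distribution function. The variables $W,W_1,Z$ are standard normal, independent of each other and of everything else.

**Relationships.** Let $X$ be uniform on $[0,1]$. For $f:[0,1]\to[0,1]$ and $\tau,\sigma\ge0$, define
$$\mathcal Z(f,\tau,\sigma)=(\tilde X,Y)=(X+\tau W,\ f(X)+\sigma Z).$$
Since $\tilde X$ can leave the domain of $f$, we extend $f$ by reflection. That is, we put $\operatorname{fold}(x)=\operatorname{dist}(x,2\mathbb Z)$ and
$$U=\operatorname{fold}(\tilde X),\qquad R^2=\operatorname{corr}^2(f(U),Y).$$
Our lower bounds all have $\tau\to0$, so they hold equally for any other extension of $f$ with values in $[0,1]$.

For $V\ge1$, let $F(V)$ be the set of $f$ with total variation at most $V$ and $\operatorname{Var}f(X)\ge1/50$. Any smaller positive constant would give the same results. Let $F(\infty)=\bigcup_VF(V)$. Letting $f$ range over $F(V)$, we obtain the three Gaussian models listed in [3]:

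- $\mathcal Q^Y(V)$, in which $\tau=0$;
- $\mathcal Q^X(V)$, in which $\sigma=0$;
- $\mathcal Q^{XY}(V)$, in which $\tau=\sigma$.

The symbol $\mathcal Q(V)$ stands for either of the last two.

**Equitability.** Fix $0<\alpha<1/2$. We use the formulation in terms of power from [4].

**Definition 2.1.** A statistic *resolves* $(a,b)$ on a model if a right-tailed test based on it has size at most $\alpha$ on $\{R^2\le a\}$ and power at least $1-\alpha$ on $\{R^2\ge b\}$. Its *width* is the infimum of those $d\ge 0$ for which it resolves every pair in $[0,1]$ with $b-a>d$. Its *equitability* is the reciprocal of its width.

**Definition 2.2.** The *width* of a population measure $\varphi$ on a model is the supremum of $\limsup_j|R^2(\mathcal Z_j)-R^2(\mathcal Z_j')|$ over pairs of sequences in the model with $\varphi(\mathcal Z_j)-\varphi(\mathcal Z_j')\to0$.

The second definition is the large-sample notion of [3], modified to treat arbitrarily close scores as ties. In both definitions, width $1$ is the trivial worst case.

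**The noise operator.** Let $P_th(x)=\mathbf E\,h(\operatorname{fold}(x+tW))$. For $t>0$ this operator has the kernel
$$\sum_{j\in\mathbb Z}\big[\phi_t(u-x+2j)+\phi_t(u+x+2j)\big],$$
which is symmetric, continuous and positive on $[0,1]^2$. Hence $U$ is uniform and $\mathbf E(Y\mid U)=P_\tau f(U)$.

The functions $e_k=\sqrt2\cos(\pi kx)$ are eigenfunctions of $P_t$, with eigenvalues $\lambda_k(t)=e^{-\pi^2k^2t^2/2}$. Writing $h_k=\int he_k$, we have
$$C_t(h):=\operatorname{Cov}(h(X),P_th(X))=\sum_{k\ge1}\lambda_k(t)h_k^2,\qquad R^2=\frac{C_\tau(f)^2}{C_0(f)\,(C_0(f)+\sigma^2)}.\tag{1}$$
The operator $P_t$ averages translates of the reflected function. So for $f\in F(V)$ the variation of $P_tf$ is at most $V$, and
$$C_0(f)-C_t(f)=\tfrac12\mathbf E\big(f(\operatorname{fold}(X+tW))-f(X)\big)^2\le Vt.\tag{2}$$

**The maximal information coefficient.** By definition, $\mathrm{MIC}_*(X,Y)=\sup_GI((X,Y)|_G)/\log\|G\|$. Here $G$ ranges over finite grids, and $\|G\|\ge2$ is the smaller of the numbers of rows and columns. The coefficient lies in $[0,1]$ and vanishes exactly under independence. We use two results of [2].

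- **(F1)** $\mathrm{MIC}_*$ is uniformly continuous with respect to $\Delta$.
- **(F2)** $\mathrm{MIC}_*$ is the supremum of $I(X|_P;Y)/\log|P|$ and $I(X;Y|_P)/\log|P|$ over partitions $P$ of the line into finitely many, and at least two, intervals.

## 3 The limits of equitability

In this section we show that the correlation ratio confines $R^2$ to an interval, and that the two ends of this interval can produce nearly identical data. We then draw three consequences.

### 3.1 The correlation ratio determines $R^2$ up to a square

Let $\eta^2=\operatorname{Var}\mathbf E(Y\mid U)/\operatorname{Var}Y$. This quantity is defined from the observed pair alone.

**Proposition 1.** *For every non-constant $f$ and all $\tau,\sigma\ge0$, we have $\eta^4\le R^2\le\eta^2$. If $\tau=0$, then $R^2=\eta^2$.*

*Proof.* Write $\lambda_k=\lambda_k(\tau)$, so that $\eta^2=\sum\lambda_k^2f_k^2/\operatorname{Var}Y$. By (1), the upper bound is the Cauchy–Schwarz inequality $(\sum\lambda_kf_k^2)^2\le\sum f_k^2\sum\lambda_k^2f_k^2$, which is an equality when $\tau=0$. The lower bound follows from $\lambda_k\ge\lambda_k^2$ and $C_0(f)\le\operatorname{Var}Y$. ∎

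### 3.2 Noise in $x$ can be hidden inside the function

**Proposition 2.** *Fix $0<r<1$ and $\varepsilon>0$. There is a constant $C$ with the following property. For any sequence $0<\tau_n\le1/\log n$ and all large $n$, the model $\mathcal Q(C\tau_n^{-1}\log^3n)$ contains relationships $\mathcal Z_n,\mathcal Z_n'$, with $x$-noise levels at most $\tau_n$, such that:*

*(a) $|R^2(\mathcal Z_n)-r|<\varepsilon$ and $|R^2(\mathcal Z'_n)-r^2|<\varepsilon$;*

*(b) $\Delta(\mathcal Z_n,\mathcal Z_n')\le\tau_n+O(n^{-2})$;*

*(c) after a strictly increasing transformation of the first coordinate of $\mathcal Z_n$, the distance is $O(n^{-2})$.*

The proof is in Appendix A, and the idea is as follows. A sinusoid is an eigenfunction of $P_\tau$, so it has $R^2=\eta^2$, and we can tune its frequency to make this value $r$. Now let $g$ be a function that, in each short window, runs through the $y$-values that the noisy sinusoid produces there, in the right proportions. A much smaller amount of noise scrambles each window and reproduces the same scatter plot. For this second relationship, $g(U)$ and $Y$ behave like two independent draws from the same conditional distribution. Their correlation is therefore $\eta^2$, which makes $R^2=r^2$.

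There are two obstacles. To fool $n$ observations, the approximation must have error $o(1/n)$, while we can afford only a polylogarithmic increase in variation. Also, in $\mathcal Q^{XY}$ the two noise levels are tied, so $g$ must absorb most of the $y$-noise too. We overcome the first by matching moments in each window, and the second by discretizing the $y$-noise.

### 3.3 First consequence: the best equitability of any statistic

Divide $[0,1]$ into $m=\lceil(nV)^{2/3}\rceil$ equal bins. Let $\bar Y$ and $\hat v$ be the sample mean and variance of the $Y_i$, and define
$$\hat\eta^2=\frac1{\hat v}\Big(\frac m{n(n-1)}\sum_{i\ne j}Y_iY_j\,\mathbf 1\{U_i,U_j\text{ share a bin}\}-\bar Y^2\Big).$$
This can be computed by sorting in time $O(n\log n)$. Here and below, a statistic with denominator zero is set to zero.

**Theorem 1.** *Let $w_n$ be the infimum of the widths of all statistics on $\mathcal Q(V_n)$ at sample size $n$.*

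1. *If $V_n=o(n)$, then $w_n\to0$.*
2. *If $V_n=\omega(n\log^3n)$ and $V_n=o(n^2)$, then $w_n\to1/4$, and $\hat\eta^2$ attains this limit. Moreover, for fixed $0<a<b<1$ and large $n$, the pair $(a,b)$ is resolved by $\hat\eta^2$ if $b>\sqrt a$, and by no statistic if $b<\sqrt a$.*
3. *If $V_n=\omega(n^2)$, then $w_n\to1$.*

*On $\mathcal Q^Y(V_n)$, in contrast, the width of $\hat\eta^2$ tends to $0$ whenever $V_n=o(n^2)$.*

*Proof.* See Appendix B. ∎

In the middle regime, for example, no method can separate $R^2\le0.25$ from $R^2\ge0.49$, or $R^2\le0.01$ from $R^2\ge0.09$.

### 3.4 Second consequence: the best equitability of an order-based statistic

The statistic behind part 1 of Theorem 1 learns $\tau$ by counting the points that spill past the known ends of the design. Many measures of dependence discard this information. Call a statistic *order-based* if it is unchanged when a strictly increasing function is applied to the $x$-values. Examples are MIC, $\mathrm{MIC}_e$, $\mathrm{TIC}_e$ and every rank correlation. Another is the lag-one autocorrelation
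$$\hat\rho=\frac1{\hat v}\Big(\frac1n\sum_{i<n}Y_{(i)}Y_{(i+1)}-\bar Y^2\Big),$$
where the observations are sorted by $\tilde X$.

**Theorem 2.** *Let $V_n=\omega(\log^4n)$, and consider the relationships in $\mathcal Q(V_n)$ with $\tau\le1/\log n$. Fix $0<a<b<1$.*

1. *If $b<\sqrt a$, then for large $n$ no order-based statistic resolves $(a,b)$. Hence every such statistic has width at least $1/4-o(1)$, on this model and on all of $\mathcal Q(V_n)$.*
2. *Suppose also that $V_n=o(n)$. If $b>\sqrt a$, then $\hat\rho$ resolves $(a,b)$ for large $n$. The width of $\hat\rho$ tends to $1/4$.*

*Proof.* See Appendix C. ∎

### 3.5 Third consequence: the best equitability of a uniformly continuous measure

Define $\varphi_{\rm opt}=\max\{\eta^2,\mathrm{MIC}_*/4\}$, taking $\eta^2=0$ if $\operatorname{Var}Y$ is zero or infinite. This vanishes exactly under independence, so it detects non-functional relationships such as circles.

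**Theorem 3.** *Every measure that is uniformly continuous on $\mathcal Q(\infty)$ with respect to $\Delta$ has width at least $1/4$ there. The measure of dependence $\varphi_{\rm opt}$ is uniformly continuous on $\mathcal Q(\infty)$ and has width exactly $1/4$.*

*Proof.* The lower bound is Proposition 2 with $r=1/2$ and $\varepsilon$ arbitrarily small.

For the upper bound, suppose $\varphi_{\rm opt}=y$. Then $R^2\le\eta^2\le y$. If $y>1/4$, then $\eta^2=y$, and so $R^2\ge y^2\ge y-1/4$. Thus $y-1/4\le R^2\le y$ in all cases.

By (F1), it remains to prove that $\eta^2$ is uniformly continuous. Suppose $\Delta(\mathcal Z_j,\mathcal Z_j')\to0$. Passing to a subsequence, the two $y$-noise levels either both diverge or both stay bounded. In the first case both values of $\eta^2$ tend to $0$.

In the second case, couple the pairs so that they agree with probability $1-o(1)$. Fourth moments are bounded, so $Y_j-Y_j'\to0$ in $L^2$. Since
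$$\operatorname{Var}\mathbf E(Y\mid U)=\sup_{0\le h\le1}\mathbf E\big[2Yh(U)-h(U)^2\big]-(\mathbf EY)^2,$$
the numerators of the two ratios differ by $o(1)$. So do the denominators, which are at least $1/50$. ∎

*Remark.* The equitability simulations in [2] spread points evenly along the graph of $f$. If $f$ may be any continuous piecewise linear function and $x$ is noisy, that design gives every uniformly continuous measure width $1$. Place two zigzags of negligible width and height, and of equal and enormous length, at $(1/4,0)$ and $(3/4,1)$. They carry nearly all the mass, so the rest of $f$ barely affects the distribution. For small $\tau$, however, $R^2$ is near $1$ if $f$ stays flat around each zigzag, and near $0$ if $f$ returns at once to $1/2$.

## 4 The equitability of $\mathrm{MIC}_*$

In Sections 4.1 and 4.2 the design is arbitrary. We let $X$ be any real random variable, assume $0<\operatorname{Var}f(X)<\infty$, and set $Y=f(X)+\sigma Z$ with $\sigma>0$. Here $R^2=\operatorname{corr}^2(f(X),Y)$, and the signal-to-noise ratio is $s=R^2/(1-R^2)$.

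### 4.1 The largest score at each $R^2$

For a uniformly random sign $\xi$, let
$$J(s)=I(\xi;\sqrt s\,\xi+Z)=\log2-\mathbf E\log\big(1+e^{-2s+2\sqrt sZ}\big).$$

**Theorem 4.** *For every $X$, $f$ and $\sigma$,*
$$\mathrm{MIC}_*(X,Y)\le\frac1{\log2}\,J\Big(\frac{R^2}{1-R^2}\Big).$$
*Equality holds at every $\sigma$ when $X$ is uniform and $f=\mathbf 1\{x>1/2\}$.*

*Proof.* See Appendix D. ∎

Numerically, a score of $1/2$ guarantees $R^2\ge0.51$. The theorem also explains what the normalization by $\log\|G\|$ accomplishes: it keeps every fine grid below the best score available to a two-bin partition at the same $R^2$.

### 4.2 The families on which $\mathrm{MIC}_*$ is equitable

Theorem 4 says that weak relationships cannot score highly. Strong relationships can still score poorly, and the next result says exactly when. Let $S$ denote $f(X)$ standardized to have mean $0$ and variance $1$.

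**Theorem 5.** *Let $\mathcal F$ be any non-empty family of pairs $(X,f)$, and let $\sigma$ range over $(0,\infty)$. The width of $\mathrm{MIC}_*$ on the resulting model is less than $1$ if and only if $\inf_{\mathcal F}\mathbf E|S|>0$.*

Equitability therefore collapses only when the variance of the signal can be carried by events of vanishing probability.

For weak signals we can compute the effect of shape exactly. Let $\kappa$ be the supremum of $\operatorname{Var}\mathbf E(S\mid X|_P)$ over partitions $P$ into two intervals. It is the fraction of the signal's variance that one split of the $x$-axis can explain.

**Theorem 6.** *If $f(X)$ is bounded, then*
$$\lim_{\sigma\to\infty}\frac{\mathrm{MIC}_*(X,Y)}{R^2}=\frac{\max\{2/\pi,\ \kappa\}}{2\log2}.$$

Both theorems are proved in Appendix E.

To first order, then, $\mathrm{MIC}_*$ treats all relationships with $\kappa\le2/\pi$ identically. Under a uniform design these include the centered parabola, for which $\kappa=5/16$. A line has $\kappa=3/4$ and is favored by the factor $3\pi/8\approx1.18$. No shape is favored by more than $\pi/2$.

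### 4.3 Noise in the independent variable

**Proposition 3.** *$\mathrm{MIC}_*$ has width $1$ on $\mathcal Q^X(\infty)$ and on $\mathcal Q^{XY}(\infty)$. On $\mathcal Q^X(\infty)$, so does every measure that is invariant under injective measurable transformations of $y$.*

*Proof.* See Appendix E. ∎

The second statement covers mutual information and every measure that obeys the data processing inequality. It carries the invariance argument of [5] over to an additive noise model.

## 5 Conclusion

We have studied how closely a measure of dependence can track $R^2$, with three main findings.

- With noise in $x$, a square-root law describes which strengths can be distinguished, and the optimal equitability is $4$.
- The correlation ratio attains this optimum, and it can be made into a measure of dependence at no cost in width.
- With noise in $y$ only, $\mathrm{MIC}_*$ has sharp guarantees that hold across function types. With noise in $x$, neither it nor mutual information has any worst-case guarantee.

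These results have limitations. They are worst-case statements over growing classes of functions, and they do not contradict good performance on a fixed list of test functions. Theorem 1 leaves open a logarithmic window above $V=n$, as well as the critical order $V\asymp n^2$. The upper bounds of Section 3 use the uniform design. Finally, we have not computed the exact width of $\mathrm{MIC}_*$ on a given family, which would require a sharp lower counterpart to Theorem 4.

## Appendix A. Proof of Proposition 2

We use three lemmas. The first replaces a randomized choice by a deterministic one with the same moments and few switches.

**Lemma A.1.** *Let $p_1,\dots,p_K$ be positive continuous functions on a compact interval $L$ with $\sum_ip_i=1$, and let $D\ge0$ be an integer. Then $L$ has a partition into sets $A_1,\dots,A_K$, made up of at most $K^2(D+1)$ intervals in total, such that $\int_{A_i}x^j\,dx=\int_Lp_i(x)x^j\,dx$ for all $i$ and all $0\le j\le D$.*

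*Proof.* Let $\mathcal P$ be the set of $q\in L^\infty(L)^K$ with $q_i\ge0$ and $\sum_iq_i=1$. It is convex and weak-star compact. Define
$$\Lambda q=\Big(\int q_ix^j\Big)_{i<K,\ 0\le j\le D},\qquad \ell(q)=\sum_ii\int q_ix^{D+1}.$$
We may add small polynomials of degree at most $D$ to $p_1,\dots,p_{K-1}$, and subtract their sum from $p_K$, without leaving $\mathcal P$. So $\Lambda p$ is an interior point of $\Lambda\mathcal P$. The concave function $z\mapsto\max\{\ell(q):q\in\mathcal P,\ \Lambda q=z\}$ therefore has a supergradient $u$ at $\Lambda p$.

Let $q^*$ attain the maximum at $z=\Lambda p$. Then $q^*$ maximizes
$$\ell(q)-u\cdot\Lambda q=\sum_i\int q_iT_i$$
over all of $\mathcal P$, where $T_i$ is a polynomial with leading term $ix^{D+1}$. Any two of the $T_i$ agree at no more than $D+1$ points. Hence $q_i^*$ is almost everywhere the indicator of the set on which $T_i$ is largest.

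These sets form at most $\binom K2(D+1)+1$ intervals. Their moments are correct for $i<K$ because $\Lambda q^*=\Lambda p$, and for $i=K$ by subtraction. ∎

**Lemma A.2.** *If $h$ is integrable, is supported on an interval $L$, and satisfies $\int hx^j=0$ for $0\le j\le D$, then*
$$\|h*\phi_t\|_1\le\frac{(|L|/t)^{D+1}}{\sqrt{(D+1)!}}\,\|h\|_1.$$
*If $L\subset[0,1]$, the same bound holds for $\|P_th\|_1$.*

*Proof.* Expand the $L^1$-valued map $x\mapsto\phi_t(\cdot-x)$ to order $D$ about a point of $L$. The polynomial part integrates to zero against $h$. The remainder has norm at most $|L|^{D+1}\|\phi_t^{(D+1)}\|_1/(D+1)!$. In terms of Hermite polynomials,
$$\|\phi_t^{(j)}\|_1=t^{-j}\,\mathbf E|\mathrm{He}_j(Z)|\le t^{-j}\sqrt{j!},$$
which gives the bound. Finally, $P_th$ is the image of the signed density $h*\phi_t$ under $\operatorname{fold}$, and taking images does not increase the $L^1$ norm. ∎

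The case $D=0$ has a consequence that we use later. If $h:[0,1]\to[0,1]$ has the same average on each of $m$ equal subintervals, then
$$C_t(h)\le\frac1{mt}.\tag{3}$$

**Lemma A.3.** *Fix $0<\theta<1$. For large $n$ there is a symmetric random variable $\zeta$ with $O(\log n)$ values such that $|\zeta|\le3\sqrt{\log n}$ and $\Delta(\zeta+\theta Z,\ Z)=O(n^{-2})$.*

*Proof.* Let $c=\sqrt{1-\theta^2}$ and $d=c\theta/\sqrt{\log n}$. Give the point $jd$ the weight $d\,\phi_c(jd)$, for each $j\in\mathbb Z$. By Poisson summation,
$$\sum_jd\,\phi_c(jd)\,\phi_\theta(y-jd)=\phi_1(y)\sum_jd\,\phi_{c\theta}(jd-c^2y)=\phi_1(y)\big(1+O(n^{-2\pi^2})\big)$$
uniformly in $y$. The weights with $|jd|>3\sqrt{\log n}$ total $O(n^{-2})$. Delete them and renormalize. ∎

We now prove the proposition. Let $\delta$ and $\theta$ be small constants, with $1/\delta$ a multiple of $4$, and let $c=\sqrt{1-\theta^2}$. Write $\tau=\tau_n$, and let $\sigma$ be $0$ or $\tau$ according to the model.

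*The first relationship.* Let $N=\lceil\sqrt{\log(1/r)}/(\pi\tau)\rceil$, so that $\lambda_N(\tau)\to\sqrt r$. Let $f^\circ(x)=\frac12+\frac14\cos(\pi Nx)$. On $[2\delta,1-2\delta]$, let $f$ be $f^\circ$ rounded down to a multiple of $\delta$. Elsewhere let $f=1/2$.

Then $f$ takes $O(1)$ values, all in $[1/4,3/4]$, and has variation $O(1/\tau)$. Also $\|f-f^\circ\|_2=O(\sqrt\delta)$, so
$$C_t(f)=\lambda_N(t)/32+O(\sqrt\delta)\quad\text{uniformly in }t\ge0.\tag{4}$$
Set $\mathcal Z_n=\mathcal Z(f,\tau,\sigma)$.

*The second relationship.* Take $\zeta$ from Lemma A.3, independent of everything else, and put
$$X_1=\operatorname{fold}(X+c\tau W_1),\qquad Y_1=f(X)+\sigma\zeta.$$
Then $X_1$ is uniform. The variable $Y_1$ takes $K=O(\log n)$ values $y_i$ with positive probability, and for large $n$ they lie in $[0,1]$. The functions $p_i(x)=\mathbf P(Y_1=y_i\mid X_1=x)$ are positive and continuous, because the kernel of $P_{c\tau}$ is.

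Divide $[0,1]$ into $\lceil2/(\theta\tau)\rceil$ equal windows, and apply Lemma A.1 in each with $D=\lceil\log n\rceil$. Let $A_i$ be the union of the $i$-th sets, and define $g=y_i$ on $A_i$. The variation of $g$ is $O(K^2D/\tau)=O(\tau^{-1}\log^3n)$.

The variable $g(X)$ has the same law as $Y_1$. So $C_0(f)\le C_0(g)\le C_0(f)+o(1)$, and by (4) both variances exceed $1/50$ when $\delta$ is small. Set $\mathcal Z_n'=\mathcal Z(g,\theta\tau,\theta\sigma)$.

*Proof of (a).* Since $\sigma\to0$, (1) and (4) give $R^2(\mathcal Z_n)=r+O(\sqrt\delta)+o(1)$.

Because $\zeta$ has mean zero, $\sum_iy_ip_i=P_{c\tau}f$. Thus $g-P_{c\tau}f$ has vanishing moments up to order $D$ in every window. Put $t=\theta\tau/\sqrt2$, which exceeds the window length. By Lemma A.2, $P_t(g-P_{c\tau}f)\to0$ in $L^1$. It is bounded, so it also tends to $0$ in $L^2$. Therefore
$$C_{\theta\tau}(g)=\operatorname{Var}P_tg(X)=\operatorname{Var}P_tP_{c\tau}f(X)+o(1)=C_{\tau\sqrt{2-\theta^2}}(f)+o(1).$$
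Now (1) and (4) give $R^2(\mathcal Z_n')=r^{2-\theta^2}+O(\sqrt\delta)+o(1)$. Choosing $\delta$ and $\theta$ small in terms of $r$ and $\varepsilon$ proves (a), and fixes $C$.

*Proof of (b).* Apply Lemma A.2 to $\mathbf 1_{A_i}-p_i$ in each window and sum over windows and over $i$. This gives
$$\Delta\big((X+\theta\tau W,\ g(X)),\ (X_1+\theta\tau W,\ Y_1)\big)\le\frac1{\sqrt{(D+1)!}}=O(n^{-2}).$$
Add $\theta\sigma Z$ to both second coordinates and use Lemma A.3. We find that $\mathcal Z_n'$ is within $O(n^{-2})$ of
$$(X^\circ,Y):=(X_1+\theta\tau W,\ f(X)+\sigma Z).$$
Realize $\mathcal Z_n$ as $(\tilde X,Y)$ with $\tilde X=X+c\tau W_1+\theta\tau W$. Then $\tilde X=X^\circ$ unless $X+c\tau W_1\notin[0,1]$, and this event has probability at most $\tau$.

*Proof of (c).* Let $E$ be the event $\tau(|W_1|+|W|)<\delta$. Since $\tau\le1/\log n$, its complement has probability $O(n^{-2})$. On $E$, two things hold.

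- The variables $\tilde X$ and $X^\circ$ are equal, or both are less than $\delta$, or both are greater than $1-\delta$.
- Both are within $\delta$ of $X$. So $f(X)=1/2$ whenever they lie outside $[\delta,1-\delta]$.

Let $\psi$ be the identity on $[\delta,1-\delta]$. On each remaining half-line, let it be the increasing bijection of that half-line that carries the conditional law of $\tilde X$ to that of $X^\circ$. This exists because both variables have positive densities.

Over the middle interval, the laws of $(\psi(\tilde X),Y)$ and $(X^\circ,Y)$ differ by $O(n^{-2})$. Over each half-line, both are within $O(n^{-2})$ of the same product measure, namely the law of $X^\circ$ restricted to that half-line times $\mathcal N(1/2,\sigma^2)$. Since $(X^\circ,Y)$ is within $O(n^{-2})$ of $\mathcal Z_n'$, (c) follows. ∎

## Appendix B. Proof of Theorem 1

In this appendix and the next, all $O_P$ and $o_P$ bounds are uniform over the model.

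**Lemma B.1.** *If $V=o(n^2)$, then for all $f\in F(V)$ and $\tau,\sigma\ge0$,*
$$\hat\eta^2-\eta^2=O_P\big(n^{-1/2}+(V/n^2)^{1/3}\big).$$

*Proof.* Let $\mu=P_\tau f$, and let $\Pi$ be the projection that averages over each bin. The U-statistic in $\hat\eta^2$ has mean $\|\Pi\mu\|_2^2$. Since $\mu$ takes values in $[0,1]$ and has variation at most $V$,
$$\|\mu\|_2^2-\|\Pi\mu\|_2^2=\|\mu-\Pi\mu\|_2^2\le V/m.$$

We have $\mathbf E(Y^2\mid U)\le1+\sigma^2$. So the kernel of the U-statistic has second moment at most $m(1+\sigma^2)^2$. Its conditional mean given one observation is $Y\,\Pi\mu(U)$, which has second moment at most $1+\sigma^2$. The standard deviation of the U-statistic is therefore $O\big((1+\sigma^2)(n^{-1/2}+\sqrt m/n)\big)$.

The errors in $\bar Y^2$ and $\hat v$ are $O_P((1+\sigma^2)n^{-1/2})$, and $\operatorname{Var}Y\ge(1+\sigma^2)/50$. The total error is thus $O_P(n^{-1/2}+\sqrt m/n+V/m)$, and the choice of $m$ gives the claim. ∎

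*Part 2.* By Lemma B.1 there is a sequence $\delta_n\to0$ such that $|\hat\eta^2-\eta^2|\le\delta_n$ with probability at least $1-\alpha$. By Proposition 1, $R^2\le a$ implies $\eta^2\le\sqrt a$, and $R^2\ge b$ implies $\eta^2\ge b$. So $\hat\eta^2$ resolves every pair with $b>\sqrt a+2\delta_n$. Since $\sqrt a-a\le1/4$, its width is at most $1/4+2\delta_n$. On $\mathcal Q^Y(V_n)$ we have $R^2=\eta^2$, and the width is at most $2\delta_n$.

Now suppose $b<\sqrt a$. Choose $r$ and $\varepsilon$ with $r-\varepsilon>b$ and $r^2+\varepsilon<a$. Apply Proposition 2 with $\tau_n=C\log^3n/V_n=o(1/n)$. Samples of size $n$ from $\mathcal Z_n$ and $\mathcal Z_n'$ are then at statistical distance $o(1)$, so no test resolves $(a,b)$. Taking $a=1/4$ and $b$ close to $1/2$ gives $\liminf w_n\ge1/4$.

*Part 1.* Fix $\beta>0$. It suffices to estimate $R^2$ with error $O(\beta)+o_P(1)$.

The probability that $\tilde X\notin[0,1]$ is $p(\tau)=\mathbf E\min\{1,\tau|W|\}\le\tau$. This function is increasing, and its derivative is bounded away from zero on bounded sets. Let $\hat\tau$ be $p^{-1}$ of the observed fraction of such points, with $p^{-1}(1)=\infty$.

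Choose $\tau_0$ with $\lambda_1(\tau_0/2)\le\beta$, and output $0$ if $\hat\tau>\tau_0$. With probability tending to one, this happens when $\tau\ge2\tau_0$ and does not happen when $\tau\le\tau_0/2$. Since $R^2\le\lambda_1(\tau)^2$, the output $0$ is accurate whenever $\tau\ge\tau_0/2$. It remains to give an estimator that is accurate for $\tau\le2\tau_0$.

Choose an integer $K$ with $V_n\ll K\ll n$. Then
$$\hat\tau-\tau=O_P(\sqrt{\tau/n})=o_P(\tau+1/K).$$
For $k\le K$ we have $|\lambda_k'(t)|=O(\min\{K,1/t\})=O(1/(t+1/K))$. Hence $\max_{k\le K}|\lambda_k(\hat\tau)-\lambda_k(\tau)|=o_P(1)$.

The averages $\hat\mu_k=n^{-1}\sum_iY_ie_k(U_i)$ have means $\lambda_k(\tau)f_k$, and their variances for $k\le K$ sum to $O(K/n)$. Therefore
$$\sum_{k=1}^K\frac{\hat\mu_k^2}{\max\{\lambda_k(\hat\tau),\beta\}}=\sum_{k=1}^K\frac{\lambda_k(\tau)^2f_k^2}{\max\{\lambda_k(\tau),\beta\}}+o_P(1).$$
The sum on the right differs from $C_\tau(f)$ by at most $\beta+\sum_{k>K}f_k^2$. By (2) with $t=1/K$, this tail is at most $2V_n/K=o(1)$.

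Finally, $\hat v$ estimates $\operatorname{Var}Y$ consistently. Since $\sigma$ is $0$ or $\tau$, we can also estimate $C_0(f)=\operatorname{Var}Y-\sigma^2$ consistently. Both quantities are at least $1/50$, so substitution into (1) gives the required estimator.

*Part 3.* Divide $[0,1]$ into $m$ equal intervals. On each, independently, let $f$ be the indicator of the left half or of the right half with equal probability. Then $f\in F(2m)$ and $C_0(f)=1/4$.

With probability at least $1-n^2/m$, no two of $X_1,\dots,X_n$ share an interval. Given any such $X_i$, the values $f(X_i)$ are independent fair bits. So for given noise levels the law of the sample is within $n^2/m$ of a law that does not depend on $m$.

Choose $n^2\ll m_1\ll1/\tau\ll m_2\le V_n/2$. By (2), every function with $m=m_1$ has $R^2=1-o(1)$. By (3), every function with $m=m_2$ has $R^2=o(1)$. The two mixtures are at distance $o(1)$, so no fixed pair $0<a<b<1$ is resolved for large $n$. ∎

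## Appendix C. Proof of Theorem 2

For part 1, choose $r$ and $\varepsilon$ as in Appendix B, and apply Proposition 2(c) with $\tau_n=1/\log n$. The transformation does not change an order-based statistic. The distributions of such a statistic under $\mathcal Z_n$ and $\mathcal Z_n'$ are therefore within $O(1/n)$ of each other.

For part 2, the argument in Appendix B shows that it suffices to prove $\hat\rho-\eta^2=o_P(1)$. Let $\mu=P_\tau f$, and suppose first that the observations are sorted by $U$.

Given the $U_i$, the $Y_i$ are independent with means $\mu(U_i)$ and bounded fourth moments. So $\sum_iY_{(i)}Y_{(i+1)}$ has conditional variance $O(n)$. Its conditional mean is
$$\sum_i\mu(U_{(i)})\mu(U_{(i+1)})=\sum_i\mu(U_i)^2+O(V_n).$$
After division by $n$, the sum therefore equals $\|\mu\|_2^2+o_P(1)$.

Sorting by $\tilde X$ instead moves only the $O_P(n/\log n)$ observations that lie outside $[0,1]$. This changes $O_P(n/\log n)$ terms of the sum. Each is at most $\max_iY_i^2$ in absolute value, which is $O_P(1)$ because $\sigma\le1/\log n$. Since $\bar Y$ and $\hat v$ are uniformly consistent, the claim follows. ∎

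## Appendix D. Proof of Theorem 4

We use the I-MMSE identity [16]. It states that, for any $S$ of finite variance,
$$\frac d{d\gamma}I(S;\sqrt\gamma S+Z)=\frac12\,\mathbf E\operatorname{Var}(S\mid\sqrt\gamma S+Z).$$
The right side is non-increasing in $\gamma$. So $J$ is increasing and concave, and $\Gamma=\log2-J$ is decreasing and convex.

**Lemma D.1.** *If $S$ takes at most $k\ge2$ values and has variance $s$, then $I(S;S+Z)\le J(s)\log_2k$.*

The case $k=2$ is the familiar optimality of antipodal signaling. We include a proof because it supplies an estimate needed for larger $k$.

*Proof.* We may assume that $S$ takes exactly $k$ values. Write $I=I(S;S+Z)$.

*Two values.* Consider a two-valued variable of unit variance with probabilities $p$ and $q$. After a shift its values are $\pm c$, where $c=1/(2\sqrt{pq})\ge1$. With $b=c\sqrt\gamma$, its expected conditional variance is
$$\int\frac{\phi_1(y-b)\phi_1(y+b)}{p\phi_1(y-b)+q\phi_1(y+b)}\,dy
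=e^{-b^2/2}\,\mathbf E\frac{\cosh bZ}{1+c^{-2}\sinh^2bZ}
=\mathbf E\frac1{1+c^{-2}\sinh^2(b|Z+b|)}.$$
The first equality follows by symmetrizing in $y$, and the second by a change of measure.

Now $|Z+b|$ stochastically dominates $|Z+\sqrt\gamma|$, and $c^{-1}\sinh(cu)\ge\sinh u$ for $u\ge0$. So the expression is largest at $c=1$, where it equals $e^{-\gamma/2}\,\mathbf E\operatorname{sech}(\sqrt\gamma Z)$. Integrating over $0\le\gamma\le s$ proves the case $k=2$.

Integrating over $\gamma\ge s$ gives
$$e^{s/2}\Gamma(s)=\frac12\int_0^\infty e^{-u/2}\,\mathbf E\operatorname{sech}(\sqrt{s+u}\,Z)\,du.$$
Since $\int_{\mathbb R}\operatorname{sech}=\pi$, we conclude that
$$e^{s/2}\Gamma(s)\text{ is non-increasing and at most }\min\big\{\log2,\ \sqrt{\pi/(2s)}\big\}.\tag{5}$$

*The case $k\ge3$, $s\le7.5$.* We have the Gaussian bound $I\le\frac12\log(1+s)$, and (5) gives $J(s)/\log2\ge1-e^{-s/2}$. So it suffices to show that
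$$(1-e^{-s/2})\log3-\tfrac12\log(1+s)\ge0.$$
The derivative of the left side has the sign of $(1+s)e^{-s/2}\log3-1$, which is first positive and then negative. The left side vanishes at $0$ and exceeds $1.072-1.071$ at $7.5$. It is therefore non-negative in between.

*The case $k\ge3$, $s>7.5$.* Here (5) gives $J(s)/\log2>0.984$. We distinguish three subcases.

Suppose first that $\log_2k\ge e^{s/16}$. Then $I/\log k\le\frac12e^{-s/16}\log_2(1+s)$. This bound is decreasing for $s\ge7.5$, because $(1+s)\log(1+s)>16$ there. It is less than $0.97$ at $s=7.5$.

Suppose next that some value has probability at least $3/7$. Then
$$I\le H(S)\le H_b(3/7)+\tfrac47\log(k-1)<0.983\log k.$$
For $k=3,4,5$, the ratio of the third expression to $\log k$ is below $0.983$, $0.946$ and $0.917$ respectively. For $k\ge6$ it is at most $0.683/\log6+4/7<0.96$.

In the remaining subcase, let the values be $x_i$, with probabilities $p_i<3/7$. Let $d_i$ be the distance from $x_i$ to the nearest other value. Then
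$$s=\tfrac12\sum_{i,j}p_ip_j(x_i-x_j)^2\ge\tfrac12\sum_ip_i(1-p_i)d_i^2\ge\tfrac27\sum_ip_id_i^2.$$
For any distribution $\nu$ we have $I\le\sum_ip_i\,\mathrm{KL}(\mathcal N(x_i,1)\,\|\,\nu)$. Take $\nu=k^{-1}\sum_j\mathcal N(x_j,1)$. In the $i$-th term, bound the density of $\nu$ from below by keeping only the components at $x_i$ and at its nearest neighbor. This gives
$$I\le\log k-\sum_ip_i\,\mathbf E\log\big(1+e^{-d_i^2/2+d_iZ}\big)=\log k-\sum_ip_i\,\Gamma(d_i^2/4).$$
By Jensen's inequality and (5), the last sum is at least
$$\Gamma(7s/8)\ge e^{s/16}\,\Gamma(s)\ge\Gamma(s)\log_2k.$$
Hence $I\le J(s)\log_2k$. ∎

*Proof of Theorem 4.* Rescale so that $\sigma=1$, and in this proof write $S=f(X)$, which has variance $s$. By (F2), it suffices to bound by $J(s)\log_2k$ the information obtained by cutting one axis into $k$ parts.

*Cutting the $x$-axis.* Let $A$ be the column containing $X$. Draw $S_i$ from the law of $S$ given $A=i$, independently for each $i$ and independently of $(A,Z)$. Then $(A,S_A+Z)$ has the law of $(A,Y)$. Since $A$ is independent of $\mathbf S=(S_1,\dots,S_k)$,
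$$I(A;Y)\le I(A;S_A+Z\mid\mathbf S)\le\mathbf E\,J\big(\operatorname{Var}(S_A\mid\mathbf S)\big)\log_2k\le J(s)\log_2k.$$
The second step is Lemma D.1. The third uses the concavity and monotonicity of $J$ and the law of total variance.

*Cutting the $y$-axis.* We use a support reduction of a kind known for quantized channels [17, 18]. Let $q(x)$ be the distribution of the row containing $x+Z$. The information to be bounded is
$$\mathcal I(S)=H(\mathbf Eq(S))-\mathbf EH(q(S)).$$
Put $\lambda=J'(s)\log_2k$ and $u(x)=H(q(x))+\lambda(x-\mathbf ES)^2$.

The mean of the vector $(q(S),u(S))$ is a convex combination of finitely many of its values. Among all weights on these points that give the same mean of $q$, minimize the mean of $u$. This linear program has $k$ equality constraints, so it has an optimal solution supported on at most $k$ points. We obtain a variable $S'$ with at most $k$ values, $\mathbf Eq(S')=\mathbf Eq(S)$ and $\mathbf Eu(S')\le\mathbf Eu(S)$. With $s'=\operatorname{Var}S'$,
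$$\mathcal I(S)-\lambda s\le\mathcal I(S')-\lambda s'\le J(s')\log_2k-\lambda s'\le J(s)\log_2k-\lambda s.$$
The middle step uses data processing and Lemma D.1, and the last uses concavity.

For the step function, the cut at $x=1/2$ gives information exactly $J(s)$. Equality then follows from (F2). ∎

## Appendix E. Proofs of Theorems 5 and 6 and Proposition 3

**Proof of Theorem 5.** Affine changes of $Y$ affect neither $R^2$ nor $\mathrm{MIC}_*$, so we may take $Y=S+\sigma Z$. By Theorem 4, $R^2\to0$ implies $\mathrm{MIC}_*\to0$. The width is therefore $1$ exactly when some sequence has $\sigma_j\to0$ and $\mathrm{MIC}_*\to0$.

If $\mathbf E|S_j|\to0$, take $\sigma_j=(\mathbf E|S_j|)^{1/2}$. The pair $(X_j,S_j+\sigma_jZ)$ is within statistical distance $\mathbf E|S_j|/\sigma_j\to0$ of the independent pair $(X_j,\sigma_jZ)$. So $\mathrm{MIC}_*\to0$ by (F1).

Conversely, take such a sequence. The $S_j$ have variance $1$, so along a subsequence they converge in law to some $S_\infty$. At every point $t$ that is not an atom of $S_\infty$,
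$$I(X_j;\mathbf 1\{Y_j>t\})=H_b\Big(\mathbf E\,\Phi\big(\tfrac{S_j-t}{\sigma_j}\big)\Big)-\mathbf E\,H_b\Big(\Phi\big(\tfrac{S_j-t}{\sigma_j}\big)\Big)\longrightarrow H_b\big(\mathbf P(S_\infty>t)\big).$$
By (F2) the limit is zero, so $S_\infty$ is constant. Uniform integrability shows that the constant is $0$ and that $\mathbf E|S_j|\to0$. ∎

**Proof of Theorem 6.** Rescale so that $Y=\sqrt sS+Z$, and note that $R^2/s\to1$. The density of the law of $(X,Y)$ with respect to that of $(X,Z)$ is
$$e^{\sqrt sSZ-sS^2/2}=1+\sqrt s\,SZ+O(s)\quad\text{in }L^3,$$
because $S$ is bounded.

Fix a grid $G$. Let $A$ be the column containing $X$, and let $T$ be the row containing $Z$. The corresponding density for the gridded pair is a conditional expectation of the one above. It therefore equals $1+u$, where $\mathbf Eu=0$ and
$$u=\sqrt s\,\mathbf E(S\mid A)\,\mathbf E(Z\mid T)+O(s)\quad\text{in }L^3,$$
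uniformly in $G$.

For $u\ge-1$ we have $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$. So the divergence of $(X,Y)|_G$ from $(X,Z)|_G$ is $\frac s2a_Gb_G+O(s^{3/2})$, where
$$a_G=\operatorname{Var}\mathbf E(S\mid A),\qquad b_G=\operatorname{Var}\mathbf E(Z\mid T).$$
The mutual information equals this divergence minus the divergence between the row marginals. The latter is $O(s^{3/2})$, by the same formula with a single column. Hence
$$\mathrm{MIC}_*=\frac s2\sup_G\frac{a_Gb_G}{\log\|G\|}+O(s^{3/2}).$$

Both $a_G$ and $b_G$ are at most $1$, and each can be brought arbitrarily close to $1$ by refining its axis. There are three cases.

- With two columns, the supremum is $\kappa/\log2$.
- With two rows separated at $t$, we have $b_G=\phi_1(t)^2/[\Phi(t)(1-\Phi(t))]$. Its maximum is the classical value $2/\pi$, at $t=0$ [19]. The supremum is $2/(\pi\log2)>0.918$.
- With $\|G\|\ge3$, the ratio is at most $1/\log3<0.911$.

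The third case is dominated by the second, and the theorem follows. ∎

**Proof of Proposition 3.** Let $j\to\infty$, and put $\tau=1/j$ and $m=2j^2$. Let $h(x)=\lfloor2mx\rfloor\bmod2$.

The step function $\mathbf 1\{x>1/2\}$ has $R^2\to1$ by (2). The function that equals $1/2$ on $[0,1/2]$ and $h$ on $(1/2,1]$ has variance $1/8$, and it has $R^2\to0$ by (3). Consider the grid with a vertical line at $1/2$ and horizontal lines at $1/4$ and $3/4$. For both functions, the two columns are equally likely and the row determines the column with probability tending to one. So $\mathrm{MIC}_*\to1$ for both.

For the second claim, let $\sigma=0$. The identity function has $R^2\to1$ by (2). The function $(1-1/j)h(x)+x/j$ is uniformly within $1/j$ of $h$, so it has $R^2\to0$ by (3). It is injective for $j>2$. The two relationships therefore differ by an injective transformation of $y$, and they receive the same score. ∎
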